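# The order boundedness of continuous convex operators and applications to the Fenchel–Rockafellar duality theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a Fréchet space and $Z$ a separable Banach space ordered by a closed generating cone with empty interior. Let $d(n)$ be the norm needed to majorize $n$ positive unit vectors of $Z$. We ask when all continuous $Z$-valued convex operators, on all closed subspaces of $X$, are locally bounded above. If $d(n)$ grows at least as a power of $\log n$, this happens exactly when $X$ is nuclear. If $Z$ is a Banach lattice and $k\mapsto d(2^k)$ is submultiplicative up to a constant, it is equivalent to an explicit entropy condition. We also determine the Banach spaces $X$ for which it happens with at least one such $Z$, and give applications to vector convex programming.

## 0. Introduction

In the continuous version of his duality theory, Zălinescu [14, Section 5] works with two properties of a convex operator: continuity, and the existence of an upper bound on a neighborhood. For normal cones the second implies the first, and the converse holds when the cone has interior points [14, Corollary 5.2]. His Theorem 5.2 derives the continuity of the marginal operator from a core condition. Dominated multipliers and exact penalties, however, are obtained from an upper bound, and the cones of $L^p$, of the Sobolev spaces and of the Schatten classes ($p<\infty$) have empty interior. The passage from order boundedness to continuity is well understood; see Borwein [4] and Cobzaş [6]. The opposite passage is the subject of this paper. As the relative core condition places the marginal operator on a subspace, we require it on all closed subspaces of a Fréchet space $X$.

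Let the range $Z$ be a separable Banach space whose cone is closed and generating and has empty interior, and let $d$ be as in the abstract. If $d(n)\ge c(\log n)^a$ with $a,c>0$, we show that the passage is possible if and only if $X$ is nuclear (Theorem 2.1). No lattice structure is needed here. For Banach lattices we treat arbitrarily slow growth, under a regularity hypothesis on $d$, and find that an entropy condition of Dudley type is necessary as well as sufficient (Theorem 2.2).

On an infinite-dimensional Banach space the passage fails for all these lattices, but not for all cones. Theorem 3.1 identifies the exceptional spaces: they contain no $\ell^1$, and their weakly null sequences have subsequences with a $c_0$-estimate on Schreier sets. Section 4 concerns order complete Banach lattices with $d$ unbounded. Under either growth hypothesis, the same criteria decide whether the Fenchel–Rockafellar theory holds with dominated multipliers.

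For linear operators and $Z=L^p$, the link with nuclearity belongs in substance to the theory of summing operators [12]. Related results for linear operators between Banach lattices are due to Cartwright and Lotz [5]. The chaining argument for sufficiency is that of Dudley [7]. The main work is the necessity, where we combine tests by convex operators with combinatorial ideas from [1], [2] and [9].

## 1. Preliminaries

In Sections 1–3, $X$ is a real Fréchet space and $Z\ne\{0\}$ is a real Banach space ordered by a closed convex cone $C$ with $C-C=Z$. The last equality is no restriction, since $t\mapsto tz$ is bounded above near $0$ only if $z\in C-C$. Bounds and majorants in $Z$ refer to the order unless the norm is mentioned. Logarithms are to base 2.

The letters $U,V,W$ denote closed absolutely convex neighborhoods of $0$ in $X$. We write $p_U$ for the gauge of $U$ and $U^\circ$ for its polar.

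**Definition 1.1.** The pair $(X,Z)$ has *property* (B) if, for every closed subspace $L\subset X$, every continuous convex operator from a convex neighborhood of $0$ in $L$ into $Z$ is bounded above on some neighborhood of $0$ in $L$.

Clearly (B) holds if $\operatorname{int}C\neq\emptyset$. We shall consider the condition

$$\text{some norm bounded sequence of } Z \text{ has no upper bound.}\tag{1.1}$$

If $u$ majorizes a dense sequence of the unit ball, then $u\in\operatorname{int}C$. So, for separable $Z$, (1.1) means that $\operatorname{int}C=\emptyset$. If (1.1) fails and $X$ is separable, then (B) holds, again by density.

**Definition 1.2.** $d(n)$ is the infimum of those $\lambda\ge1$ such that any $n$ elements of $C$ of norm at most 1 have an upper bound of norm at most $\lambda$. We put $d(\infty)=\infty$.

The function $d$ is nondecreasing, $d(n)\le n$ and $d(mn)\le d(m)d(n)$. Since $C$ is closed and generating, every $z$ has a majorant in $C$ of norm at most a fixed multiple of $\|z\|$. Hence any $n$ elements of the unit ball have an upper bound in $C$ of norm at most $c_Zd(n)$, where $c_Z$ depends only on $Z$.

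Our two growth hypotheses are

$$d(n)\ge c(\log n)^a\quad\text{for some } a,c>0 \text{ and all } n,\tag{1.2}$$

$$d(2^{jk})\le A\,d(2^j)\,d(2^k)\quad\text{for some } A \text{ and all } j,k\ge1.\tag{1.3}$$

Let $N(V,U,\varepsilon)$ be the supremum of the cardinalities of the finite subsets of $V$ whose distinct points are at $p_U$-distance greater than $\varepsilon$. A maximal such set is an $\varepsilon$-net, so that

$$N(W,U,2\varepsilon^2)\le N(W,V,\varepsilon)\,N(V,U,\varepsilon).\tag{1.4}$$

$X$ is a *Schwartz space* if for every $U$ there is $V$ with $N(V,U,\varepsilon)<\infty$ for all $\varepsilon>0$. We use two classical results.

**Theorem 1.1** (Mityagin [10]; see also [12]). *If for every $U$ and every $\alpha>0$ there is $V$ with $\log N(V,U,\varepsilon)=O(\varepsilon^{-\alpha})$ as $\varepsilon\to0$, then $X$ is nuclear.*

**Theorem 1.2** (Kashin [8]). *There is $\kappa\in(0,1]$ such that every $\mathbb R^s$ has a subspace of dimension at least $s/2$ on which $\sum|t_i|\ge\kappa\sqrt s\,|t|$, where $|t|$ is the Euclidean norm.*

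We first make property (B) uniform.

**Lemma 1.1.** *Suppose (B). For every $U$ there are $V\subset U$ and a closed subspace $X_1$ of finite codimension with the following property. If $E\subset X_1$ is a finite-dimensional subspace and $F:E\cap U\to Z$ is convex, with $F(0)=0$ and $\|F(x)-F(y)\|\le p_U(x-y)$, then $F$ has on $E\cap V$ an upper bound of norm at most 1.*

*Proof.* Suppose the contrary. Let $(V_j)$ be a decreasing base of neighborhoods with $V_1\subset U/8$. Choose inductively finite sets $\emptyset=\Phi_1\subset\Phi_2\subset\dots\subset U^\circ$, finite-dimensional subspaces $E_j$, and operators $F_j$ on $E_j\cap U$ as in the statement, such that

- all members of $\Phi_j$ vanish on $E_j$;
- $p_U\le2\max_{g\in\Phi_{j+1}}|g|$ on $E_1+\dots+E_j$;
- $F_j$ has no upper bound of norm at most 1 on $E_j\cap4^{-j}V_j$.

For a finite sum $x=\sum e_i$ with $e_i\in E_i$, the first two conditions give $p_U(e_1+\dots+e_j)\le2p_U(x)$. Hence

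$$p_U(e_j)\le4p_U(x).\tag{1.5}$$

Thus $f(x)=\sum2^{-j}F_j(e_j)$ is well defined for $p_U(x)<1/4$, convex and $p_U$-Lipschitz. It extends to a continuous convex operator on $\{x\in L:p_U(x)<1/4\}$, where $L$ is the closure of $\sum E_j$.

By (B), there is $u$ such that $f\le u$ on $L\cap V_j$ for all large $j$. For $x\in E_j\cap V_j$ we get

$$F_j(4^{-j}x)\le4^{-j}F_j(x)=2^{-j}f(x)\le2^{-j}u.$$

This is a contradiction when $2^j\ge\|u\|$. ∎

**Lemma 1.2.** *Let $U,V,E$ be as in Lemma 1.1, let $0<\varepsilon\le1$, and let $m\geq1$ be an integer. Let $g_1,\dots,g_n$ be linear functionals on $E$ with $|g_i|\le p_U$. Suppose that each $g_i$ is at least $\varepsilon$ somewhere on $E\cap V$, and that at each point of $E\cap U$ at most $m$ of them exceed $\varepsilon/2$. Then*

$$d(n)\le4m^*/\varepsilon,$$

*where $m^*=d(m)$ if $Z$ is a Banach lattice and $m^*=m$ otherwise.*

*Proof.* Take $z_1,\dots,z_n\in C$ of norm at most 1. The operator

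$$F(x)=\frac1{2m}\sum_i(g_i(x)-\varepsilon/2)^+z_i$$

satisfies the hypotheses of Lemma 1.1, because at most $2m$ terms occur in $F(x)-F(y)$. If $u$ is the resulting bound, then $4mu/\varepsilon$ majorizes all the $z_i$. This proves $d(n)\le4m/\varepsilon$.

In a lattice put $w=\bigvee z_i$ and consider the sublinear operator $F(x)=\bigvee|g_i(x)|z_i$. At a point of $E\cap U$, at most $2m$ of the $|g_i|$ exceed $\varepsilon/2$. Therefore

$$\|F(x)-F(y)\|\le\|F(x-y)\|\le\lambda p_U(x-y),\qquad \lambda=2d(m)+\tfrac{\varepsilon}{2}\|w\|.$$

Every upper bound of $F$ on $E\cap V$ majorizes $\varepsilon w$. By Lemma 1.1, $\varepsilon\|w\|\le\lambda$, that is, $\|w\|\le4d(m)/\varepsilon$. ∎

**Remark 1.1.** If $Z$ is an order complete Banach lattice, Lemma 1.2 needs (B) only for linear operators. Indeed, the proof of Lemma 1.1 gives a linear $f$ when the $F_j$ are linear. By means of band projections we can decrease the $z_i$ to disjoint positive elements with the same supremum. Then $\bigvee|g_i(x)|z_i$ is the modulus of $\sum g_i(x)z_i$, which is linear in $x$.

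Let $\mathcal A\subset[-1,1]^l$ and $0<\gamma\le1$. A set $S$ of coordinates is *$\gamma$-shattered at level $a$* if, for each $S'\subset S$, some vector of $\mathcal A$ is at least $a+\gamma$ on $S'$ and at most $a$ on $S\setminus S'$. The next lemma is a form of a result of [1]. We include the short proof, whose method is taken from [2].

**Lemma 1.3.** *Suppose no set of more than $h$ coordinates is $\gamma$-shattered at any level, and put $\Delta=3h/\gamma$. Then $\mathcal A$ splits into at most $2^{\Delta\log^2(l+1)}$ classes such that two vectors of one class differ by less than $2\gamma$ in each coordinate.*

*Proof.* Fix $a\in\gamma\mathbb Z\cap[-1,1]$. For $\mathcal A'\subset\mathcal A$ let $s(\mathcal A')$ be the number of sets shattered by $\mathcal A'$ at level $a$. Then $s(\mathcal A)\le(l+1)^h$, and $s(\mathcal A')\ge1$ if $\mathcal A'\ne\emptyset$.

A coordinate $i$ determines two parts $\mathcal A'_-$ and $\mathcal A'_+$ of $\mathcal A'$, on which it is at most $a$ and at least $a+\gamma$, respectively. Neither part shatters a set containing $i$. If both shatter $S$, then $\mathcal A'$ shatters $S$ and $S\cup\{i\}$. So $s(\mathcal A'_-)+s(\mathcal A'_+)\le s(\mathcal A')$. Call *minor* the part with the smaller $s$, taking $\mathcal A'_-$ in case of equality.

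Given $v\in\mathcal A$, start from $\mathcal A'=\mathcal A$ and run through $i=1,\dots,l$. Whenever $v$ lies in the minor part, record $i$ and replace $\mathcal A'$ by that part. Each replacement at least halves $s$, so at most $h\log(l+1)$ indices are recorded. Hence there are at most $2^{h\log^2(l+1)}$ records. Two vectors with the same record pass through the same sets $\mathcal A'$, and so never lie in opposite parts.

Classify the vectors by their records at all the levels $a$, of which there are at most $3/\gamma$. If $v_i-w_i\ge2\gamma$, some level satisfies $w_i\le a$ and $a+\gamma\le v_i$. Thus $v$ and $w$ are in different classes. ∎

## 2. Order boundedness on Fréchet spaces

Consider the entropy condition

$$\forall U\ \exists V:\qquad d\big(N(V,U,\varepsilon)\big)=O(\varepsilon^{-1/2})\quad\text{as }\varepsilon\to0.\tag{E}$$

**Proposition 2.1.** *If $X$ is nuclear, or if (E) holds, then $(X,Z)$ has property (B).*

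*Proof.* Let $f$ be as in Definition 1.1. We may suppose that $f(0)=0$ and $\|f\|\le1$ on $L\cap U$.

Let $X$ be nuclear. Then so is $L$. Hence there are $V\subset U$, points $y_n\in L\cap U$ and numbers $\lambda_n\ge0$ with $\sum\lambda_n\le1/2$, such that each $x\in L\cap V$ is the $p_U$-sum of a series $\sum\lambda_nt_ny_n$ with $|t_n|\le1$. Write

$$x=\sum_{n\le J}\lambda_nt_ny_n+\eta_Jy'_J,\qquad y'_J\in L\cap U,\quad 0<\eta_J\to0.$$

Choose a norm bounded sequence $u_n\in C$ with $u_n\ge f(\pm y_n)$. For large $J$, convexity gives $f(x)\le\sum_n\lambda_nu_n+\eta_Jf(y'_J)$. As $C$ is closed, $f\le\sum\lambda_nu_n$ on $L\cap V$.

Suppose now (E), with $V\subset U$. Put $S_0=\{0\}$, and let $S_j$ be a $2^{-j}$-net of $L\cap V$ with at most $N(V,U,2^{-j})$ points. For $s\in S_j$ choose $\pi s\in S_{j-1}$ with $p_U(s-\pi s)\le2^{1-j}$. On the set

$$P_j=\{2^{j-1}(s-\pi s):s\in S_j\}\subset L\cap U$$

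the operator $f$ has an upper bound $u_j\in C$ with $\|u_j\|=O(2^{j/2})$. For $x\in L\cap V$ and any $J$ we can write

$$x/2=\sum_{j=1}^J2^{-j}y_j+2^{-J-1}y,\qquad y_j\in P_j,\quad y\in L\cap U.$$

As before, $f(x/2)\le\sum_j2^{-j}u_j$. ∎

The next proposition is the main step. When $d$ is unbounded and $t\ge1$, put

$$K(t)=\min\{k\ge1:d(2^k)>t\}.$$

Since $d(2^{K(t)-1})\le t$ and $k\le2^{k-1}$, we have

$$d(K(t))\le t,\qquad d(2^{K(t)})\le2t.\tag{2.1}$$

**Proposition 2.2.** *Suppose that (B) holds and $d$ is unbounded. Then $X$ is a Schwartz space. If, in addition, $Z$ is a Banach lattice or satisfies (1.2), there is an integer $\beta\geq1$, depending only on $Z$, such that for every $U$ there is $W'$ with*

$$\log N(W',U,\varepsilon)\le\big(\varepsilon^{-1}K(\varepsilon^{-\beta})\big)^\beta\quad\text{for all small }\varepsilon.\tag{2.2}$$

*Proof.* Apply Lemma 1.1 to $U$, obtaining $V$, and then to $V$, obtaining $W$. Let $X_1$ be the intersection of the two subspaces of finite codimension. Fix a finite-dimensional $E\subset X_1$ and $0<\gamma\le1/8$. In Steps 1–4 the sets $U,V,W$ are intersected with $E$, and $U^\circ$ is taken in the dual of $E$. The letter $c$ stands for absolute constants.

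*Step 1: shattered sets are small.* Regard $V$ as a set of functions on $U^\circ$, and $U^\circ$ as a set of functions on $V$. Put $\rho=\kappa\gamma/2$ and $k_0=K(32\rho^{-3})$. We show that, in both cases, a $\gamma$-shattered set has at most

$$h=\lceil512\rho^{-4}k_0\rceil$$

elements. Suppose it has $s$ elements. We first find a subspace $E'\subset E$ and a linear map $T:E'\to\mathbb R^r$, with $r\ge s/2$, such that

$$|Tx|\le p_U(x),\qquad \forall\theta\in\{\pm r^{-1/2}\}^r\ \ \exists x\in E'\cap V:\ \langle Tx,\theta\rangle\ge\rho.\tag{2.3}$$

If $g_1,\dots,g_s\in U^\circ$ are shattered, take $E'=E$ and $Tx=(g_i(x)/\sqrt s)_{i\le s}$. For signs $\sigma_i$, let $x$ be half the difference of two points of $V$ realizing the patterns $\sigma$ and $-\sigma$. Then $\sigma_ig_i(x)\ge\gamma/2$ for all $i$, which gives (2.3).

If $x_1,\dots,x_s\in V$ are shattered, the same device gives $p_U(\sum t_ix_i)\ge(\gamma/2)\sum|t_i|$. Let $H$ be the subspace of Theorem 1.2, identified isometrically with $\mathbb R^r$. Put $T(\sum t_ix_i)=\rho\sqrt s\,t$ for $t\in H$. For a unit vector $\theta\in H$, the point $\sum\theta_ix_i/\sqrt s$ lies in $V$ and is mapped to $\rho\theta$. So (2.3) holds again.

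For two independent random elements of $\{\pm r^{-1/2}\}^r$, the probability that $\langle\theta,\theta'\rangle>\rho^2/8$ is at most $\exp(-r\rho^4/128)$. If $s>h$, this is less than $4^{-k_0}$. There are then $2^{k_0}$ such vectors whose mutual inner products are at most $\rho^2/8$.

If $j\ge1$ of the corresponding functionals $\langle T\cdot,\theta\rangle$ exceed $\rho/2$ at a point of $E'\cap U$, the Cauchy–Schwarz inequality gives $j^2\rho^2/4\le j+j^2\rho^2/8$. So $j\le8\rho^{-2}$. Lemma 1.2 yields $d(2^{k_0})\le32\rho^{-3}$, contrary to the definition of $k_0$.

Thus Lemma 1.3 applies on both sides, with $\Delta=3h/\gamma$. Choose a multiple $m$ of 4 such that

$$\Delta\log^2(m+1)+1\le m/4,\qquad m\le c\Delta^2.$$

Put $k=K(m^*/\gamma)$ and $n=2^k$. Let $G$ be the set of those $g\in U^\circ$ which are at least $8\gamma$ somewhere on $W$.

*Step 2: in every nonempty finite list of members of $G$, a proportion at least $(3n)^{-4}$ exceed $2\gamma$ at one point of $V$.* Let $\tau$ be the largest such proportion. Call a family of functionals *joined* if all its members exceed $4\gamma$ at a common point of $V$.

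We have $d(n)>m^*/\gamma$. By Lemma 1.2, applied to $V$, $W$ and $\varepsilon=8\gamma$, any $n$ members of $G$, repetitions allowed, include $m$ which are joined. Consequently, $m$ independent uniform draws $g_1,\dots,g_m$ from the list are joined with probability at least $n^{-m}$.

We now bound this probability from above. Fix $g_1,\dots,g_m$ and put $I(x)=\{i:g_i(x)\le2\gamma\}$. Divide $V$ into classes by applying Lemma 1.3 to the vectors $(g_i(x))_{i\le m}$. From each class containing a point with $|I(x)|\ge m/2$, select one such point.

In any family of the selected sets $I(x)$, some index belongs to at least half of the sets. Choosing such indices repeatedly, we obtain a set $J$ which meets all the selected sets and has at most $\Delta\log^2(m+1)+1\le m/4$ elements. Values within a class differ by less than $2\gamma$. Hence, for $x\in V$,

$$g_i(x)>4\gamma\ \text{ for all } i\in J\quad\Longrightarrow\quad |I(x)|<m/2.$$

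Fix in advance a witnessing point for every joined family of at most $m$ members of the list. If $g_1,\dots,g_m$ are joined, we have shown that there are disjoint sets $J,J'$, with $|J'|=m/4$, such that $(g_i)_{i\in J}$ is joined and all $g_i$, $i\in J'$, exceed $2\gamma$ at its witnessing point. For fixed $J,J'$, this event has probability at most $\tau^{m/4}$, by independence. There are at most $3^m$ pairs $J,J'$. Therefore $n^{-m}\le3^m\tau^{m/4}$, as required.

*Step 3: a net in $U^\circ$.* Let $g_1,\dots,g_M\in U^\circ$, $M\ge2$, satisfy $\sup_W|g_i-g_j|>16\gamma$ for $i\ne j$. All the half-differences $(g_i-g_j)/2$, $i\neq j$, belong to $G$.

Apply Step 2 to their list, remove those exceeding $2\gamma$ at the point obtained, and repeat. After $l\le3(3n)^4\log M$ steps the list is empty. Any two of the $g_i$ differ by more than $4\gamma$ at one of these $l$ points of $V$. By Lemma 1.3,

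$$\log M\le\Delta\log^2(l+1)\le c\Delta\big(k^2+\sqrt{\log M}\big).$$

Hence $\log M\le c(\Delta k)^2$.

*Step 4: a net in $W$.* Take a maximal family $g_1,\dots,g_M$ as in Step 3, now allowing $M=1$. Each $g\in U^\circ$ is within $16\gamma$ of some $g_i$, uniformly on $W$. Apply Lemma 1.3 to the vectors $(g_i(x))_{i\le M}$, $x\in W$. Two points of one class are at $p_U$-distance at most $34\gamma$, and the logarithm of the number of classes is at most

$$\Delta\log^2(M+1)\le c(\Delta k)^5.$$

*Step 5: conclusion.* The last bound does not depend on $E$. So it bounds the logarithm of the size of any subset of $W\cap X_1$ with mutual distances greater than $34\gamma$.

Let $P$ be a continuous projection onto $X_1$, with kernel of dimension $\nu$, and put

$$W'=\{x\in X:Px\in W,\ x-Px\in U\}.$$

Cover both $W\cap X_1$ and $U\cap\ker P$ by translates of $(\varepsilon/4)U$. For $0<\varepsilon\le1$ and $\gamma=\varepsilon/136$ we obtain

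$$\log N(W',U,\varepsilon)\le c(\Delta k)^5+\nu\log(12/\varepsilon).\tag{2.4}$$

Thus $X$ is a Schwartz space.

Finally, $\Delta\le c\gamma^{-5}k_0$ and $m\le c\gamma^{-10}k_0^2$. If $Z$ is a lattice, (2.1) gives

$$m^*=d(m)\le c\gamma^{-10}d(k_0)^2\le c\gamma^{-16}.$$

Under (1.2) we have $K(t)=O(t^{1/a})$, so that $m^*\le m=O(\gamma^{-10-6/a})$. In both cases, for small $\varepsilon$, the numbers $k_0$ and $k$ are at most $K(\varepsilon^{-\beta})$, with $\beta$ depending only on $Z$. After increasing $\beta$, (2.2) follows from (2.4). ∎

**Proposition 2.3.** *Let $Z$ be a Banach lattice satisfying (1.1). If (B) holds, then $X$ is a Schwartz space.*

*Proof.* By Proposition 2.2 we may suppose $d$ bounded. If $(z_j)$ is given by (1.1), then $u_j=|z_1|\vee\dots\vee|z_j|$ is an increasing, norm bounded sequence without an upper bound.

Suppose $X$ is not a Schwartz space. There are $U$, a base $(V_k)$ of neighborhoods contained in $U$, and $\varepsilon_k>0$ with $N(V_k,U,4\varepsilon_k)=\infty$. For every finite $\Phi\subset U^\circ$, the common kernel of $\Phi$ contains some $x\in V_k$ with $p_U(x)\ge\varepsilon_k$. Indeed, differences of points of large separated sets give vectors $y\in2V_k$ with $p_U(y)>4\varepsilon_k$ on which the members of $\Phi$ are arbitrarily small. Correct $y$ by a small vector from a fixed complement of the kernel, and divide by 3.

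Let $k(j)$ take each value infinitely often. Choosing the sets $\Phi_j$ as in Lemma 1.1, we obtain $x_j\in V_{k(j)}$ with $p_U(x_j)\ge\varepsilon_{k(j)}$ such that the lines $\mathbb Rx_j$ satisfy (1.5). The sublinear operator

$$f\Big(\sum a_jx_j\Big)=\bigvee_j|a_j|\,p_U(x_j)\,u_j$$

is $p_U$-Lipschitz, and so extends to the closed span $L$ of the $x_j$. If $f\le u$ on $L\cap V_k$, then $\varepsilon_ku_j\le u$ for infinitely many $j$. This is impossible. ∎

**Theorem 2.1.** *Suppose that $Z$ satisfies (1.2). Then $(X,Z)$ has property (B) if and only if $X$ is nuclear.*

*Proof.* Sufficiency is Proposition 2.1. Suppose (B). By (2.2) and $K(t)=O(t^{1/a})$, there is a single $\alpha$ such that every $U$ admits $V$ with $\log N(V,U,\varepsilon)=O(\varepsilon^{-\alpha})$. By (1.4), the same statement holds with $\alpha/2$, and hence with every positive exponent. Theorem 1.1 applies. ∎

**Theorem 2.2.** *Let $Z$ be a Banach lattice satisfying (1.1) and (1.3). Then $(X,Z)$ has property (B) if and only if (E) holds. In particular, when $d$ is bounded, (B) holds if and only if $X$ is a Schwartz space.*

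*Proof.* Sufficiency is Proposition 2.1. For bounded $d$, condition (E) says that $X$ is a Schwartz space, and Proposition 2.3 gives the necessity.

Let $d$ be unbounded and suppose (B). By (1.3), $d(2^{2k})\le4A\,d(2^k)$. Hence $d(2^k)$ is bounded by a polynomial in $k$, and

$$d(MN)\le8A\max\{d(M),d(N)\}\qquad(M,N\ge2).\tag{2.5}$$

From (2.2), (1.3) and (2.1), for small $\varepsilon$,

$$d\big(N(W',U,\varepsilon)\big)\le A^{2\beta-1}\big(d(2^{\lceil1/\varepsilon\rceil})\cdot2\varepsilon^{-\beta}\big)^\beta=O(\varepsilon^{-\alpha}),$$

where $\alpha$ does not depend on $U$. By (1.4) and (2.5), the exponent can be halved by passing to a smaller neighborhood. After finitely many steps we reach (E). ∎

**Remark 2.1.** Let $1\le p<\infty$. One has $d(n)\ge cn^{1/p}$ for the infinite-dimensional spaces $L^p$ and for $W^{1,p}(\mathbb R^m)$, as disjointly supported functions show. The same holds for the self-adjoint part of the Schatten class $S_p$, by considering orthogonal rank-one projections. For the Orlicz space on $[0,1]$ given by $e^{t^p}-1$, one has $d(n)\asymp(\log n)^{1/p}$. In all these cases (B) characterizes nuclearity. For $Z=c_0$ it characterizes the Schwartz spaces.

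**Remark 2.2.** In Theorem 2.1, (1.2) cannot be replaced by $d(n)\to\infty$. The Orlicz space on $[0,1]$ given by $\exp(e^t)-e$ has $d(n)\asymp\log\log n$ and satisfies (1.3). Let $X$ be the sequence space defined by the norms $\sup_n|x_n|\log^k(n+1)$, $k\ge1$. It is not nuclear. Passing from the $k$-th norm to the $(k+3)$-rd, only $\exp(O(\varepsilon^{-1/3}))$ coordinates matter at scale $\varepsilon$. Thus (E) holds, and so does (B).

**Remark 2.3.** For unbounded $d$ and any cone, we have proved that nuclearity implies (B), and that (B) implies the Schwartz property. Outside the hypotheses of Theorems 2.1 and 2.2, we do not obtain an exact criterion for a given pair $(X,Z)$ in general.

## 3. The case of Banach spaces

Let $Z_0$ be the space $\ell^1$ ordered by the closed convex cone

$$C_0=\Big\{z:\ \sum_{i\ge n}|z_i|\le3s_n(z)\ \text{ for all } n\Big\},\qquad s_n(z)=\sum_{i\ge n}z_i.$$

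This cone contains the usual one, so it is generating. It is normal, because $\|z\|\le3s_1(z)$ on $C_0$. Its interior is empty, because the positive functionals $s_n$ have norm 1 and tend pointwise to $0$.

A nonempty finite set $S\subset\mathbb N$ is a *Schreier set* if $|S|\le\min S$. We use Rosenthal's theorem [13]: in a Banach space not containing $\ell^1$, every bounded sequence has a weakly Cauchy subsequence. We also use Odell's theorem [11]: every weakly null sequence with norms bounded away from $0$ has a subsequence such that

$$\Big\|\sum_{i\in S}a_ix_i\Big\|\le3\Big\|\sum_ia_ix_i\Big\|\tag{3.1}$$

for all Schreier sets $S$ and all finite linear combinations.

**Theorem 3.1.** *For an infinite-dimensional Banach space $X$, the following are equivalent:*

*(i) $(X,Z)$ has property (B) for some $Z$ satisfying (1.1);*

*(ii) $X$ contains no isomorphic copy of $\ell^1$, and every weakly null sequence in $X$ has a subsequence $(x_i)$ for which the sums $\sum_{i\in S}\pm x_i$, over all Schreier sets and all signs, are norm bounded;*

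*(iii) $(X,Z_0)$ has property (B).*

*Proof.* Fix a free ultrafilter on $\mathbb N$. On the Banach space of weakly null sequences $\xi=(x_i)$, with the supremum norm, consider the continuous seminorms

$$q_n(\xi)=\lim_{i_1}\cdots\lim_{i_n}\ \max_\pm\|\pm x_{i_1}\pm\dots\pm x_{i_n}\|,$$

the limits being taken along the ultrafilter. The usual diagonal choice gives a subsequence of $\xi$ such that, for all Schreier sets $S$,

$$\Big|\max_\pm\Big\|\sum_{i\in S}\pm x_i\Big\|-q_{|S|}(\xi)\Big|\le2^{1-\min S}.\tag{3.2}$$

This inequality passes to further subsequences. So the second condition in (ii) means that $\sup_nq_n(\xi)<\infty$ for each $\xi$. By the uniform boundedness principle, the sums in (ii) can then be bounded by $\Lambda\|\xi\|$, with a single $\Lambda\ge1$. (This uniformity also follows from [3].)

(iii) ⇒ (i) is clear.

(i) ⇒ (ii). By Proposition 2.2, $d$ is bounded. Take $(z_i)$ from (1.1), and a norm bounded sequence $u_i\in C$ with $u_i\ge z_1,\dots,z_i$. Then $(u_i)$ has no upper bound. If $X$ contained $\ell^1$, the operator $(a_i)\mapsto\sum a_iu_i$ would contradict (B).

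Suppose that $\sup_nq_n(\xi)=\infty$ for some $\xi$. Then $q_1(\xi)>0$, so we may pass to a subsequence with norms bounded away from $0$ which satisfies (3.1) and (3.2). Choose $n_k$ with $q_{n_k}(\xi)>6k+1$.

Let $\|\sum a_ix_i\|\le1$. By (3.1) and convexity, $\|\sum_{i\in S}t_ia_ix_i\|\le6$ for Schreier sets $S$ and $|t_i|\le1$. If $|a_i|>1/k$ on a Schreier set of size $n_k$, then (3.2) would give $q_{n_k}(\xi)\le6k+1$. Hence at most $2n_k$ of the $|a_i|$ exceed $1/k$. It follows that

$$f\Big(\sum a_ix_i\Big)=\sum_k\frac1{2^kn_k}\sum_i(a_i-1/k)^+u_i$$

is convex and Lipschitz on the open unit ball of the span. It extends to the open unit ball of the closed span. For small $t>0$ we have $f(tx_i)=c(t)u_i$, with $c(t)>0$ independent of $i$. This contradicts (B).

(ii) ⇒ (iii). Let $f$ be as in Definition 1.1. After normalization, $f(0)=0$ and $\|f\|\le1$ on the unit ball $B_L$ of $L$. Put $\varepsilon=1/(8\Lambda)$ and

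$$t_n=\sup\Big\{\sum_{i\ge k}(|z_i|+3z_i):\ k\ge n,\ z\in f(\varepsilon B_L)\Big\}.$$

This sequence is nonnegative and nonincreasing. It is enough to show that $t_n\to0$. Indeed, the vector $u$ with coordinates $(t_i-t_{i+1})/2$ then satisfies $s_n(u)=t_n/2$, and for $z\in f(\varepsilon B_L)$,

$$\sum_{i\ge n}|u_i-z_i|\le t_n/2+t_n-3s_n(z)=3s_n(u-z).$$

This says that $z\le u$.

Suppose $\lim t_n>c>0$. There are $x_n\in\varepsilon B_L$ and functionals $\pi_n(z)=\sum_{i\ge k}(3\pm1)z_i$, with $k\ge n$ and suitable signs, such that $\pi_nf(x_n)>c$. Each $\pi_n$ is positive on $C_0$ and has norm at most 4. So the functions $G_n=\pi_nf$ are convex and tend pointwise to $0$ on $B_L$. Passing to a subsequence, we may suppose $(x_n)$ weakly Cauchy.

For each $k$ choose $n(k)>k$ with $G_{n(k)}(4x_k)\le c$. The sequence $h_k=2(x_{n(k)}-x_k)$ is weakly null, and $\|h_k\|\le4\varepsilon$. For $y\in\frac12B_L$,

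$$x_{n(k)}=\tfrac12(y+h_k)+\tfrac14(4x_k)+\tfrac14(-2y).$$

By convexity, $\liminf_kG_{n(k)}(y+h_k)\ge3c/2$. Consequently, for each such $y$ and all large $k$,

$$\big\|1_{[k,\infty)}\big(f(y+h_k)-f(y)\big)\big\|>c/4.\tag{3.3}$$

Fix $n$. By (ii), there is a subsequence of $(h_k)$ in which all signed sums of at most $n$ distinct terms have norm at most $4\varepsilon\Lambda=1/2$. Using (3.3), choose successively terms $h'_1,\dots,h'_n$ of this subsequence, and disjoint finite intervals $I_1,\dots,I_n$, such that

$$\big\|1_{I_j}\big(f(y+h'_j)-f(y)\big)\big\|>c/4\quad\text{for all } y=\sum_{i<j}\pm h'_i.$$

Let $r_j$ be independent random signs and $y_j=\sum_{i\le j}r_ih'_i$. Write $f(y_j)-f(y_{j-1})=a_j+r_jb_j$, where $a_j$ and $b_j$ depend only on $r_1,\dots,r_{j-1}$. By convexity $a_j\in C_0$, so that

$$\mathbb E\sum\|a_j\|\le3\,\mathbb E\sum s_1(a_j)=3\,\mathbb E\,s_1(f(y_n))\le3.$$

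Thus $M=\sum r_jb_j$ satisfies $\mathbb E\|M\|\le4$. Since $b_j=\mathbb E(r_jM\mid r_1,\dots,r_{j-1})$, we have $\mathbb E\|1_{I_j}b_j\|\le\mathbb E\|1_{I_j}M\|$. The intervals are disjoint and the norm is that of $\ell^1$. Therefore

$$nc/4\le\sum_j\mathbb E\|1_{I_j}(a_j+b_j)\|\le3+4.$$

This is false for large $n$. ∎

**Corollary 3.1.** *Let $X$ be an infinite-dimensional Banach space and let $Z$ be separable. Suppose that $Z$ is a Banach lattice, or that $X$ fails condition (ii) of Theorem 3.1. Then (B) holds if and only if $\operatorname{int}C\ne\emptyset$.*

*Proof.* Use Proposition 2.3 in the first case and Theorem 3.1 in the second. ∎

**Remark 3.1.** Condition (ii) fails for $C[0,1]$ and for the infinite-dimensional spaces $L^p$, $1\le p\le\infty$. It holds for $c_0$. Thus, for separable ranges and operators on closed subspaces, the hypothesis $\operatorname{int}C\neq\emptyset$ of [14, Corollary 5.2(ii)] is necessary on the former spaces, but not on $c_0$.

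## 4. Applications to the duality theory

Let now $Z$ be an order complete Banach lattice and $Y$ a Fréchet space. By a *regular program* we mean a convex operator $\phi:D(\phi)\subset X\times Y\to Z$, where $X$ is any Fréchet space, such that

- the epigraph of $\phi$ is closed;
- $L=\bigcup_{\lambda>0}\lambda P_YD(\phi)$ is a closed subspace of $Y$, where $P_Y$ is the projection onto $Y$;
- $v=\inf\{\phi(x,0):(x,0)\in D(\phi)\}$ exists.

By [14, Theorem 5.2], applied with $L$ in place of $Y$, the marginal operator $\varphi(y)=\inf_x\phi(x,y)$ exists on $P_YD(\phi)$ and is continuous at $0$ relative to $L$. It is convex, hence continuous near $0$ by [14, Corollary 5.1].

A linear operator $T:Y\to Z$ is a *multiplier* if $\phi(x,y)-Ty\ge v$ on $D(\phi)$. Equivalently, $T$ solves the dual problem and there is no duality gap. We call $T$ *dominated* if $|Ty|\le q(y)z$ for some continuous seminorm $q$, some $z\in C$ and all $y\in Y$.

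**Theorem 4.1.** *Consider the following assertions:*

*(i) $(Y,Z)$ has property (B);*

*(ii) the marginal operator of every regular program is bounded above near $0$ in $L$;*

*(iii) every regular program has a dominated multiplier;*

*(iv) every regular program has an exact penalty, that is, there are a continuous seminorm $q$ and $z\in C$ with*

$$v=\inf\{\phi(x,y)+q(y)z:(x,y)\in D(\phi)\}.$$

*Then (i) ⇔ (ii) ⇒ (iii) ⇒ (iv). If (1.2) holds, all four are equivalent to the nuclearity of $Y$. If $d$ is unbounded and (1.3) holds, all four are equivalent to condition (E) for $Y$.*

*Proof.* (i) ⇒ (ii) follows from the continuity of $\varphi$. For the converse, restrict an operator of Definition 1.1 to a closed convex neighborhood of $0$ in its subspace. This gives a regular program with $X=\{0\}$.

(ii) ⇒ (iii). The convex operator $\varphi$ has a subgradient at every point of the intrinsic core of its domain [14, Theorem 1.3]. So there is a linear $T_0:L\to Z$ with $T_0y\le\varphi(y)-v$. If $\varphi\le u$ on $L\cap V$, then $z=u-v\in C$ and $T_0y\le p_V(y)z$ on $L$. The Hahn–Banach–Kantorovich theorem extends $T_0$ to $Y$ with the same inequality. The extension is a dominated multiplier.

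(iii) ⇒ (iv). We have $\phi(x,y)+q(y)z\ge\phi(x,y)-Ty\ge v$. Taking $y=0$ gives equality of the infima.

Finally, suppose (iv). A continuous linear operator $S$ on a closed subspace of $Y$ is a regular program with $X=\{0\}$ and $v=0$. Hence $Sy+q(y)z\ge0$, and, replacing $y$ by $-y$, $Sy\le q(y)z$. So (B) holds for linear operators.

By Remark 1.1, this suffices for Lemma 1.2, which is the only way (B) enters Proposition 2.2. The proofs of Theorems 2.1 and 2.2 therefore give nuclearity, respectively (E). Proposition 2.1 then gives (i). ∎

**Remark 4.1.** Let $Y$ be nuclear and $Z=L^p(\mu)$, with $\mu$ $\sigma$-finite and $1\le p<\infty$. On a countable dense $\mathbb Q$-subspace of $Y$, the linearity of $T$ and the inequality $|Ty|\le q(y)z$ hold pointwise outside one null set. It follows that $(Ty)(\omega)=\langle\lambda(\omega),y\rangle$ almost everywhere, where $\lambda(\omega)\in Y'$ and $|\lambda(\omega)|\le z(\omega)q$. Thus every regular program has a multiplier which is a weak* measurable family of continuous linear functionals.
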